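# Complete structure learning for weakly additive noise models with latent variables

Claude

*Autonomous unpublished manuscript*

## Abstract

The kPC algorithm of Tillman, Gretton and Spirtes learns an equivalence class of causal graphs when only an unknown subset of the mechanisms has additive noise. Its correctness theorem assumes (i) that there are no latent confounders and (ii) that the additive noise found in the data is not misleading. We remove the first assumption and show that a latent variable version of the second holds generically. We consider acyclic models without selection bias and assume perfect test results. For any DAG with latent variables and any pattern of additive and nonadditive mechanisms with densities, we give a graphical criterion for independence of regression residuals. The criterion is exact on a set of models that is open and dense in total variation. We then give an algorithm which, on this set, finds every edge mark and ancestor relation determined by conditional independence tests and residual tests on the observed variables. Its orientation stage takes polynomial time. For $n$ variables and degree at most $d$ it uses at most $n(2^d-1)$ residual tests, which is optimal for deterministic algorithms when $d+1$ divides $n$.

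## 1 Introduction

Conditional independence usually determines a causal graph only up to Markov equivalence. Additive noise models [2] can resolve the remaining directions, but it is seldom known which mechanisms, if any, are additive. Tillman, Gretton and Spirtes [1] addressed this with weakly additive noise models. Their Theorem 4.1 states that, given perfect tests, kPC returns the orientations shared by all equivalent models of this kind.

The theorem has two limitations. First, it requires causal sufficiency, and a single latent confounder can make kPC report a causal relation that does not exist (section 6). The proof does not carry over to latent variables, since it rests on Meek's rules for arbitrary background knowledge [4], and the corresponding orientation problem with latent variables is NP-hard [5]. Second, the theorem assumes that a noninvertible additive noise model reflects the causal structure, without saying how often this is so.

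In this paper, we allow arbitrary latent confounders and latent mediators, as well as mechanisms that are additive in only some of their parents. For acyclic models without selection bias, we prove three results.

1. Among models with densities, faithfulness and weak additivity hold on an open dense set, on which a graphical criterion decides every residual test (Theorems 3.1 and 3.2).
2. On this set, we characterize the ancestral graphs that conditional independence tests and residual tests cannot tell apart (Theorem 3.2).
3. Given faithfulness, weak additivity and perfect tests, our algorithm returns all edge marks and ancestor relations common to the equivalence class (Theorem 4.1). Its worst-case number of residual tests is optimal among deterministic algorithms when $d+1$ divides $n$ (Theorem 4.2).

Section 2 collects facts about ancestral graphs; section 3 develops the model; section 4 gives the algorithm; section 5 compares it with earlier work; section 6 works through examples; section 7 concludes.

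## 2 Background

Let $V$ index $n$ observed real variables and $L$ a finite set of latent ones. A *mixed graph* has at most one edge, $\to$ or $\leftrightarrow$, between any two vertices. We write $\mathrm{Pa}(v)$ and $\mathrm{Adj}(v)$ for parents and neighbors. Each vertex is its own ancestor and descendant. A mixed graph is *ancestral* if an arrowhead at $u$ on an edge between $u$ and $w$ implies that $u$ is not an ancestor of $w$.

An interior vertex of a path is a *collider* if both of its edges on the path have arrowheads at it. A *collider path* has only colliders in its interior, so a single edge is one. A *shortcut* of a path is a path obtained by deleting zero or more interior vertices. A collider path is *minimal* if no proper shortcut is a collider path. It is *inducing* if each interior vertex is an ancestor of an endpoint. A *maximal ancestral graph* (MAG) is an ancestral graph with no inducing path between nonadjacent vertices.

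A path on three vertices is *unshielded* if its endpoints are nonadjacent. On a shortest directed path in an ancestral graph, all consecutive triples are unshielded.

MAGs encode conditional independence by m-separation, and are *Markov equivalent* if they have the same separations. The *partial ancestral graph* (PAG) of an equivalence class shows the tails and arrowheads common to all members, with circles elsewhere. We use four published results.

- **(F1)** [6] Every DAG on $V\cup L$ has a MAG on $V$ with the same separations and ancestor relations among $V$. Two vertices are adjacent in it if and only if no subset of the other observed vertices separates them. Every MAG arises from its *canonical DAG*, in which each edge $u\leftrightarrow w$ is replaced by a latent root with children $u$ and $w$.
- **(F2)** [7] Two MAGs are Markov equivalent if and only if they have the same adjacencies and the same minimal collider paths.
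- **(F3)** [3, 8] If a distribution is Markov and faithful to a MAG, the FCI algorithm with perfect conditional independence information returns its PAG.
- **(F4)** [9, Lemma 7.5] If a PAG has an arrowhead at $u$ on an edge between $u$ and $w$, then every path from $u$ to $w$ in the PAG has an arrowhead pointing back towards $u$.

In a DAG, two disjoint sets are marginally separated, i.e. separated by $\emptyset$, if and only if no vertex is an ancestor of both.

## 3 Weakly additive noise models with latent variables

**Definition 3.1.** For $v\in V$ and $S\subseteq V\setminus\{v\}$, the pair $\langle v,S\rangle$ is *additive* in a distribution $P$ if $X_v-f(X_S)$ is independent of $X_S$ for some measurable $f$. A *residual test* asks whether a pair is additive.

Suppose $P$ is Markov and faithful to a MAG. A *local additive noise model* is an additive pair with $\emptyset\ne S\subseteq\mathrm{Adj}(v)$. It is *invertible* if there is a local additive noise model $\langle s,S'\rangle$ with $s\in S$ and $v\in S'$. Let $\Psi(P)$ consist of the noninvertible local models $\langle v,S\rangle$ for which no local model $\langle v,S'\rangle$ has $S'\supsetneq S$.

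**Definition 3.2.** A MAG *accommodates* $\langle v,S\rangle$ if $S\subseteq\mathrm{Pa}(v)$ and every other parent of $v$ is marginally separated from $S$. We call $\langle M,\Psi\rangle$ a *latent weakly additive noise model* for $P$ if $P$ is Markov and faithful to the MAG $M$, $\Psi=\Psi(P)$, and $M$ accommodates every pair in $\Psi$.

Let $\mathcal E$ be the Markov equivalence class of $M$, and let $\mathcal E_\Psi$ consist of its members that accommodate every pair in $\Psi$. The *WAN-PAG* shows the marks common to all members of $\mathcal E_\Psi$, with circles elsewhere.

Thus $\mathcal E_\Psi$ contains exactly the graphs of the latent weakly additive noise models for $P$. Invertible models, such as linear Gaussian ones, impose no constraint.

When kPC accepts a pair $\langle v,S\rangle$, it makes $S$ the whole parent set and all other neighbors children. Definition 3.2 asks less of each pair, although it concerns more pairs, since kPC skips sets that cannot be parent sets in a DAG. To justify the definition, we derive it from structural equations.

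**Definition 3.3.** An *additive structure* $\mathcal D$ is a DAG on $V\cup L$ together with, for each vertex $u$, a partition of its parents into a possibly empty *noise group* $B_{u0}$ and zero or more *additive groups* $B_{u1},B_{u2},\dots$. Its model $\mathcal M(\mathcal D)$ consists of all densities

$$p(x)=\prod_{u\in V\cup L}k_u\Big(x_u-\sum_{j\ge1}f_{uj}(x_{B_{uj}})\ \Big|\ x_{B_{u0}}\Big),$$

where the $f_{uj}$ are measurable functions and the $k_u$ are conditional densities. We give $\mathcal M(\mathcal D)$ the $L^1$, or total variation, metric.

Equivalently, $X_u=\sum_j f_{uj}(X_{B_{uj}})+g_u(X_{B_{u0}},U_u)$ with independent noise terms $U_u$. If all parents lie in the noise group, the mechanism is unrestricted. If they form one additive group, it is the usual additive noise model.

**Definition 3.4.** $\mathcal D$ *entails* $\langle v,S\rangle$ if the following hold in its DAG.

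- **(E1)** $S\cap\mathrm{Pa}(v)$ is a union, possibly empty, of additive groups of $v$.
- **(E2)** $S$ contains no descendant of $v$, and no parent of $v$ outside $S$ has a common ancestor with a vertex of $S$.

A density in $\mathcal M(\mathcal D)$ is *regular* if its marginal on $V$ is faithful to the MAG of $\mathcal D$ and every additive pair of observed variables is entailed.

**Lemma 3.1.** Each conditional independence statement, and additivity of each pair, is preserved under $L^1$ limits of densities.

*Proof.* Let $p_m\to p$ in $L^1$. Along a subsequence, all marginals converge almost everywhere. The identity

$$p(x_A,x_B,x_C)\,p(x_C)=p(x_A,x_C)\,p(x_B,x_C)\quad\text{a.e.}\tag{1}$$

therefore passes to the limit, as is known from [10].

Suppose $\langle v,S\rangle$ is additive in each $p_m$. The conditional densities of $X_v$ satisfy

$$E_p\|p_m(\cdot\mid X_S)-p(\cdot\mid X_S)\|_1\le2\|p_m-p\|_1 .$$

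Along a subsequence they converge in $L^1$ for $p$-almost every value of $X_S$. For two such values, the conditional densities under $p_m$ are translates of each other. The shifts are bounded by tightness, so the limits are also translates. Taking $f$ to be the lower conditional median shows that the pair is additive in $p$. ∎

**Theorem 3.1.** For every additive structure $\mathcal D$, entailed pairs are additive throughout $\mathcal M(\mathcal D)$, and the regular densities are open and dense in $\mathcal M(\mathcal D)$.

*Proof.* Let $\langle v,S\rangle$ be entailed, and subtract from $X_v$ the terms $f_{vj}$ with $B_{vj}\subseteq S$. By (E1), the remainder is a function of $U_v$ and the parents outside $S$. By (E2), it shares no noise term with $X_S$. So the pair is additive.

Regularity requires finitely many statements to fail: the conditional independences not implied by the graph, and additivity of the pairs not entailed. Each fails on an open set by lemma 3.1. It suffices to show that each fails on a dense set.

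*(i) A dense subfamily.* Let $\phi_\sigma$ be the centered Gaussian density with variance $\sigma^2$. Let $\Theta_\sigma$ consist of the models with bounded $f_{uj}$ and

$$k_u(e\mid x)=\int\phi_\sigma(e-y)\,\kappa_u(dy\mid x),$$

where each $\kappa_u$ is a probability kernel into a bounded interval.

Given any $p\in\mathcal M(\mathcal D)$, clip each $f_{uj}$ to $[-K,K]$, let $\kappa_u$ be the law of a draw from $k_u$ clipped in the same way, and set $\sigma=1/K$. As $K\to\infty$, each conditional density converges in $L^1$ for every value of the parents. The distance between the joint densities is at most the sum of the $p$-expected distances between the conditional densities, which tends to zero by dominated convergence. Hence $\bigcup_\sigma\Theta_\sigma$ is dense. Multiplying all variables by $\sigma'/\sigma$ carries $\Theta_\sigma$ onto $\Theta_{\sigma'}$.

*(ii) Witnesses.* There is a linear Gaussian distribution faithful to the DAG [3], and it lies in $\mathcal M(\mathcal D)$. By lemma 3.1, part (i) and rescaling, every $\Theta_\sigma$ contains a faithful model.

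Now let $\langle v,S\rangle$ not be entailed. We construct a model in $\Theta_1$, and so in every $\Theta_\sigma$, in which $\mathrm{Var}(X_v\mid X_S)$ is not almost surely constant. Let the $\epsilon_u$ be independent standard Gaussians, and set $X_u=\epsilon_u$ unless stated otherwise.

Suppose (E1) fails. If an additive group contains both some $s\in S$ and some $w\notin S$, set $X_v=1\{X_s>0\}1\{X_w>0\}+\epsilon_v$. Otherwise some $s\in S$ lies in the noise group, and we use the same equation with an independent fair bit in place of $1\{X_w>0\}$. In both cases the conditional variance is $1+\frac14 1\{X_s>0\}$.

Suppose (E2) fails. Then there is a path without colliders from $v$ to some $s\in S$ that has no other vertex in $S$ and is not the edge $v\leftarrow s$. Indeed, if $S$ contains a descendant of $v$, follow a directed path from $v$ until it first meets $S$. If not, some parent $w\notin S$ has a path without colliders to $S$, which we stop at its first vertex in $S$. Every vertex on this path is an ancestor of one of its endpoints, so it avoids $v$, and we prepend $v\leftarrow w$.

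One vertex of the path, its top, has no parent on it. For every other vertex $u$ of the path, with parent $u'$ on it, set $X_u=1\{X_{u'}>0\}+\epsilon_u$. Let $Z=1\{X_v>0\}$ if $v$ is the top, and $Z=1\{X_w>0\}$ otherwise.

Given $X_S$, the law of $X_v$ is a mixture of its laws given $Z=0$ and $Z=1$, with weight $\alpha=\Pr(Z=1\mid X_s)$. These two laws have equal variances and different means. So the conditional variance is $c+c'\alpha(1-\alpha)$ with $c'>0$.

Along each edge of the path, the child is positive with probability $\frac12$ if the parent is not positive, and with a fixed larger probability if it is. If $s$ is the top, $\alpha$ therefore takes two distinct values in $[\frac12,1]$. Otherwise $\alpha$ is a continuous, strictly increasing function of $X_s$. In both cases $\alpha(1-\alpha)$ is not almost surely constant.

*(iii) Interpolation.* Write $m_k(x)=\int x_v^k\,p(x_v,x_S=x)\,dx_v$. In $\Theta_\sigma$, additivity implies constant conditional variance, which is equivalent to

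$$(m_2m_0-m_1^2)(x)\,m_0(x')^2=(m_2m_0-m_1^2)(x')\,m_0(x)^2\quad\text{for a.e. }(x,x').\tag{2}$$

Fix $p_0\in\Theta_\sigma$, and let $p_1\in\Theta_\sigma$ be a witness violating the relevant identity, (1) or (2). Interpolate the functions $f_{uj}$ and the kernels $\kappa_u$ linearly to obtain $p_t\in\Theta_\sigma$ for $t\in[0,1]$.

The formula for $p_t(x)$ is entire in $t$. For $t$ in a compact subset of $\mathbb C$, it is bounded by $Ce^{-c\|x\|^2}$. Both sides of (1) and (2) are thus entire in $t$ at every point.

If the identity held for a sequence $t_m\downarrow0$, then at almost every point it would hold for all $t$, including $t=1$. So it fails for all small $t>0$. Since $p_t\to p_0$ in $L^1$, density follows. ∎

**Theorem 3.2.** Let $P$ be the observed marginal of a regular density, with MAG $M$, and let $\Psi=\Psi(P)$.

1. $\langle M,\Psi\rangle$ is a latent weakly additive noise model for $P$, and $|\Psi|\le n$.
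2. A MAG belongs to $\mathcal E_\Psi$ if and only if it is the MAG of an additive structure with a regular density that agrees with $P$ on every conditional independence test and every residual test on $V$.

*Proof.* Let $D$ be the underlying DAG, and let $\mathcal A_v$ be the family of sets $Q\subseteq\mathrm{Adj}(v)$ with $\langle v,Q\rangle$ additive.

Suppose $\langle v,S\rangle$ is additive, hence entailed, and put $Q=S\cap\mathrm{Pa}_D(v)$. The residual constructed in theorem 3.1 shows that $\langle v,Q\rangle$ is additive and that $X_v\perp X_{S\setminus Q}\mid X_Q$. By faithfulness, $Q=S\cap\mathrm{Adj}(v)$. Conversely, these two properties of $Q$ imply that $\langle v,S\rangle$ is additive. Thus, with $Q=S\cap\mathrm{Adj}(v)$,

$$\langle v,S\rangle\text{ is additive}\iff Q\in\mathcal A_v\ \text{ and }\ X_v\perp X_{S\setminus Q}\mid X_Q.\tag{3}$$

The same argument shows that every member of $\mathcal A_v$ lies in $\mathrm{Pa}_D(v)$. As $D$ is acyclic, no local model is invertible.

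Link two parents of $v$ in $D$ if they share a group or have a common ancestor. Let $Q_1,\dots,Q_k$ be the connected components that avoid both $L$ and the noise group. By (E1) and (E2), $\mathcal A_v$ consists of all unions of the $Q_i$. So $\Psi$ consists of the pairs $\langle v,S_v\rangle$ with $S_v=\bigcup_iQ_i\ne\emptyset$.

Clearly $S_v\subseteq\mathrm{Pa}_M(v)$. Let $a$ be another parent of $v$ in $M$. If $a$ is an ancestor in $D$ of a vertex of $\mathrm{Pa}_D(v)\setminus S_v$, then (E2) shows that $a$ is marginally separated from $S_v$. Otherwise $a$ is an ancestor of $S_v$ and is not in $\mathrm{Pa}_D(v)$. Then $\langle v,S_v\cup\{a\}\rangle$ is entailed, contradicting the description of $\mathcal A_v$. This proves part 1.

A regular density with the same test results has the same $\mathcal E$ and $\Psi$, so its MAG lies in $\mathcal E_\Psi$ by part 1.

Conversely, let $N\in\mathcal E_\Psi$. In its canonical DAG, give each observed $v$ the additive groups $Q_1,\dots,Q_k$ found above, and place its other parents in the noise group. Then:

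- the $Q_i$ are marginally separated from one another, by Markov equivalence;
- they are marginally separated from the other observed parents, because $N$ accommodates $\Psi$;
- they are marginally separated from each latent parent, because it is a root whose children are $v$ and some $w$ with $v\leftrightarrow w$, and neither child is an ancestor of $S_v$.

So the $Q_i$ are again exactly the components avoiding $L$ and the noise group. A regular density for this structure exists by theorem 3.1. It has the same conditional independences and the same families $\mathcal A_v$ as $P$, and (3) completes the proof. ∎

## 4 The weakly additive FCI (wFCI) algorithm

The algorithm has three stages: (i) FCI finds the PAG, (ii) residual tests find $\Psi$, and (iii) a vertex elimination finds the marks common to $\mathcal E_\Psi$. Throughout, $\langle M,\Psi\rangle$ is a latent weakly additive noise model, so $M\in\mathcal E_\Psi$. Regularity is not assumed.

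The third stage first turns each pair into a set that must be closed under descendants. For $\psi=\langle v,S\rangle\in\Psi$, let $C_\psi$ contain the neighbors of $v$ outside $S$ that are not marginally separated from $S$. Let $F_\psi$ contain the endpoints $w_k$ of all walks $v,w_1,\dots,w_k$, $k\ge1$, in which $w_1\in C_\psi$ and every consecutive triple is an unshielded noncollider. Both sets are determined by $\psi$ and the first stage.

Let $R$ contain the edges $s\to v$ for all $\langle v,S\rangle\in\Psi$ and $s\in S$. Let $H$ contain the arrowheads of the PAG, together with an arrowhead at $u$ on each edge joining some $u\in F_\psi$ to a vertex outside $F_\psi$. An *$H$-path* is a path whose interior vertices are all made colliders by $H$.

Write $u\preceq w$ if some path from $u$ to $w$, possibly of length zero, has no arrowhead of $H$ pointing back towards $u$. This relation is transitive. Such a path cannot leave any $F_\psi$, so (F4) gives, for adjacent $u$ and $w$,

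$$u\preceq w\iff H\text{ has no arrowhead at }u\text{ on the edge between }u\text{ and }w.\tag{4}$$

A triple $(r,u,s)$ is a *guard* if it ends a path $x,\dots,r,u,s$, where $x=r$ is allowed, such that:

- $x$ and $s$ are nonadjacent;
- every interior vertex $q$ satisfies $q\preceq s$;
- $H$ makes every interior vertex other than $u$ a collider.

A vertex $u\in W$ is *removable from $W$* if (i) $R$ has no edge from $u$ into $W$ and (ii) for each guard $(r,u,s)$ there is some $w\in\{r,s\}\setminus W$ with $u\preceq w$. A vertex removable from $W$ is removable from every subset of $W$ that contains it.

**Algorithm 1: wFCI**

*Input:* conditional independence tests and residual tests on $V$.
*Output:* the WAN-PAG and sets $A(b)$, $b\in V$.

1. Run FCI.
2. Test each $\langle v,S\rangle$ with $\emptyset\ne S\subseteq\mathrm{Adj}(v)$, and form $\Psi$.
3. Compute $R$, $H$, $\preceq$ and the guards.
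4. For each $b\in V$, start with $W=V$ and repeatedly delete a removable vertex other than $b$. Let $A(b)$ be the set left when there is none.
5. On each edge, mark each endpoint $u$ as follows, where $w$ is the other endpoint. Put a tail if $u\in A(w)$, an arrowhead if $u\not\preceq w$ or $w\in A(u)$, and a circle otherwise.

**Lemma 4.1.** A MAG $N\in\mathcal E$ lies in $\mathcal E_\Psi$ if and only if it contains $R$ and each $F_\psi$ is closed under descendants in $N$. In particular, every member of $\mathcal E_\Psi$ has all arrowheads in $H$.

*Proof.* $N$ accommodates $\psi=\langle v,S\rangle$ if and only if $S\subseteq\mathrm{Pa}_N(v)$ and no vertex of $C_\psi$ is a parent of $v$. Suppose this holds. Each walk defining $F_\psi$ starts with an arrowhead at $w_1$, and so continues $w_1\to\dots\to w_k$. Hence $F_\psi$ consists of descendants of $C_\psi$.

Conversely, take a shortest directed path $w_1\to\dots\to w_k$ from $C_\psi$ to any of its descendants. Its triples are unshielded noncolliders. If $k\ge2$, then $w_2\notin S\cup\{v\}$, since $w_1$ is not an ancestor of $v$. In the canonical DAG, $w_2$ has a common ancestor with $S$ because $w_1$ does. As $w_2\notin C_\psi$, it is not adjacent to $v$. So $v,w_1,w_2$ is also an unshielded noncollider, and $w_k\in F_\psi$.

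Thus $F_\psi$ is the set of descendants of $C_\psi$. It is closed under descendants and omits $v$. Taking $N=M$ shows that $v\notin F_\psi$ always. Therefore, in any $N$ in which $F_\psi$ is closed under descendants, no vertex of $C_\psi$ is a parent of $v$. ∎

**Lemma 4.2.** An ancestral graph $N$ with the same adjacencies and minimal collider paths as $M$ belongs to $\mathcal E$.

*Proof.* By (F2), we need only show that $N$ is maximal. Note that every collider path in either graph has a shortcut that is a collider path in both.

Suppose $N$ has an inducing path between nonadjacent $x$ and $y$. Let $\delta(q)$ be the length of a shortest directed path from $q$ to $\{x,y\}$ in $N$. Choose the inducing path $\pi=(v_0,\dots,v_k)$ between $x$ and $y$ to minimize the sum of $\delta$ over its interior. Then $\pi$ is a minimal collider path, so it is a collider path in $M$.

Let $v_i\to m$ begin a shortest directed path in $N$ from an interior vertex $v_i$ to $\{x,y\}$. We claim that $v_i\to m$ in $M$. Suppose instead that this edge has an arrowhead at $v_i$ in $M$.

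Let $j<i$ be the largest index such that $j=0$ or $v_j\notin\mathrm{Pa}_N(m)$. We have $v_j\ne m$, since $\pi$ has an arrowhead at $v_{j+1}$ while $v_{j+1}\to m$ in $N$. So $(v_j,\dots,v_i,m)$ is a collider path in $M$, and has a shortcut that is a collider path in $N$. Its interior vertices are all parents of $m$ in $N$, so that shortcut is a single edge between $v_j$ and $m$.

In $N$ this edge has an arrowhead at $m$, for otherwise $v_{j+1}$ would be an ancestor of $v_j$. If $j>0$, it also has an arrowhead at $v_j$, by the choice of $j$. Symmetrically we obtain an index $l>i$.

Every interior position of the walk $(v_0,\dots,v_j,m,v_l,\dots,v_k)$ is now a collider in $N$. If $m$ occurs twice, delete the closed portion between its occurrences. The result is an inducing path that omits $v_i$ and adds at most $m$. Since $\delta(m)=\delta(v_i)-1$, this contradicts the choice of $\pi$ and proves the claim.

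The triples on the shortest directed path from $v_i$ are unshielded noncolliders in $N$, hence in $M$. Its first edge is directed in $M$, so the whole path is. Thus $\pi$ is inducing in $M$, a contradiction. ∎

Call a total order $<$ on $V$ *feasible* if each $u$ is removable from $\{w:w\le u\}$. Define a graph $N_<$ with the adjacencies of $M$ as follows: for adjacent $u<w$, put $u\to w$ if $u\preceq w$, and $u\leftrightarrow w$ otherwise.

**Lemma 4.3.** (i) Every topological order of a member of $\mathcal E_\Psi$ is feasible. (ii) If $<$ is feasible, then $N_<\in\mathcal E_\Psi$.

*Proof.* By (F2), the minimal collider paths of members of $\mathcal E$ are $H$-paths.

(i) Let $N\in\mathcal E_\Psi$. If a guard $(r,u,s)$ were a collider in $N$, its defining path would be a collider path. A minimal collider shortcut would be an $H$-path with nonempty interior. Its last interior vertex $q$ would have an arrowhead of $H$ on its edge to $s$, contradicting $q\preceq s$ and (4).

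So $u\to w$ in $N$ for some $w\in\{r,s\}$. This $w$ follows $u$ in any topological order and satisfies $u\preceq w$. Since $N$ also contains $R$, the order is feasible.

(ii) Write $N=N_<$. A directed path from $u$ to $w\ne u$ implies $u<w$ and $u\preceq w$, so $N$ is ancestral. By (4), $N$ has all arrowheads in $H$, so each $F_\psi$ is closed under descendants. For $s\to v$ in $R$, feasibility gives $s<v$, and $s\preceq v$ because $M$ contains this edge. So $N$ contains $R$. Feasibility also ensures that no guard is a collider in $N$.

We claim that every collider path in $N$ has a shortcut that is an $H$-path. Let $\pi=(v_0,\dots,v_k)$ be a shortest counterexample. Its endpoints are nonadjacent, and it is a minimal collider path in $N$.

Call an arrowhead on $\pi$ at an interior vertex $t$ *new* if it is not in $H$, and call the other endpoint $s$ of its edge its *source*. Then $t\preceq s$ and $s<t$. Let $u$ be the largest vertex with a new arrowhead.

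If there are new arrowheads at vertices other than $u$, choose one of these with the largest source. Otherwise choose a new arrowhead at $u$ with the largest source. Reversing $\pi$ if needed, say that it is at $v_i$ and has source $s=v_{i+1}$.

Let $j<i$ be the largest index such that $j=0$, or $v_j=u$, or $v_j\not\preceq s$. Every interior vertex $q$ of $\rho=(v_j,\dots,v_i,s)$ satisfies $q\preceq s$.

Suppose $\rho\ne\pi$. Then $\rho$ has a shortcut that is an $H$-path, and by (4) it is a single edge between $v_j$ and $s$. If $j>0$, this edge has an arrowhead at $v_j$ in $N$, since either $v_j\not\preceq s$ or $v_j=u>s$. Deleting $v_{j+1},\dots,v_i$ from $\pi$ cannot leave a collider path, so $s\to v_j$ in $N$.

It follows that $s<v_j$ and $v_{j+1}\preceq s\preceq v_j$. The arrowhead at $v_{j+1}$ on its edge to $v_j$ is therefore new, and its source is larger than $s$. It was eligible for our choice, because $v_i\ne u$ implies $v_{j+1}\ne u$. This is a contradiction.

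Hence $\rho=\pi$. By the choice of $j$ we have $u=v_i$, so all new arrowheads are at $u$. But then $(v_{i-1},u,s)$ is a guard and a collider in $N$, which is impossible. The claim follows.

Every $H$-path is a collider path in both $M$ and $N$. In both graphs, every collider path has a shortcut that is an $H$-path. So the graphs have the same minimal collider paths, and lemmas 4.2 and 4.1 apply. ∎

**Lemma 4.4.** For each $b$ there is a feasible order with $A(b)=\{u:u\le b\}$. Moreover, $u\in A(b)$ if and only if $u$ is an ancestor of $b$ in every member of $\mathcal E_\Psi$.

*Proof.* A feasible order exists by lemma 4.3(i). The last vertex of any nonempty $W$ in a feasible order is removable from $W$. The deletions in line 4 can therefore be continued until $W$ is empty, and the next vertex deleted must be $b$. Reversing the sequence gives the required order $<$. In $N_<\in\mathcal E_\Psi$, every ancestor of $b$ lies in $A(b)$.

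Conversely, let $N\in\mathcal E_\Psi$, and take a topological order of $N$ in which the ancestors of $b$ come first. If $A(b)$ contained a nonancestor, its last vertex in this order would differ from $b$ and be removable from $A(b)$. Line 4 would not have stopped. ∎

**Theorem 4.1.** Assume that $P$ has a latent weakly additive noise model $\langle M,\Psi\rangle$ and that all tests are answered correctly. Let $M$ have degree at most $d$.

1. wFCI returns the WAN-PAG, and $A(b)$ is the set of vertices that are ancestors of $b$ throughout $\mathcal E_\Psi$.
2. It uses at most $n(2^d-1)$ residual tests, and lines 3–5 take $O(n^4+|\Psi|n^3)$ time.
3. For every additive structure $\mathcal D$, the assumption on $P$ holds on the open dense set of regular densities in $\mathcal M(\mathcal D)$. For these, lines 3–5 take $O(n^4)$ time. Each circle in the output is a tail in one regular model and an arrowhead in another, both agreeing with $P$ on all conditional independence tests and residual tests on $V$.

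*Proof.* Lines 1 and 2 find the PAG and $\Psi$ by (F3). Lemma 4.4 identifies $A(b)$, and hence the common tails.

The mark at $u$ on its edge to $w$ is always an arrowhead if $u\not\preceq w$, by (4) and lemma 4.1, or if $w\in A(u)$. If neither holds, the order given by lemma 4.4 for $b=u$ has $u<w$, and $N_<$ contains $u\to w$. This proves part 1.

The number of tests is immediate. Each $F_\psi$ is found in $O(n^3)$ time by a search over ordered edges, and $\preceq$ is a transitive closure.

To find the guards, fix adjacent $u\preceq s$. Cutting a defining path at its last vertex not adjacent to $s$, we may assume that its interior consists of neighbors of $s$. The case $x=r$ is checked directly. For the rest, search among the neighbors $q\ne u$ of $s$ with $q\preceq s$. Start at those having an arrowhead of $H$ from a vertex distinct from and nonadjacent to $s$, and follow edges with both arrowheads in $H$. A reached vertex $r$ gives a guard when it has an arrowhead of $H$ from $u$. This takes $O(n^2)$ time for each pair $u,s$.

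There are $O(n^3)$ guards. Keeping a count of unmet conditions for each vertex, each run of line 4 takes $O(n^3)$ time. This proves part 2. Part 3 follows from parts 1 and 2 and theorems 3.1 and 3.2. ∎

The setting of [1] is recovered by supplying its extra knowledge.

**Corollary 4.1.** Suppose $M$ is a DAG and $S=\mathrm{Pa}_M(v)$ for each $\langle v,S\rangle\in\Psi$. Add to $R$ the edges of all unshielded colliders of $M$, and the edges $v\to w$ for $\langle v,S\rangle\in\Psi$ and $w\in\mathrm{Adj}(v)\setminus S$. Then wFCI returns the orientations common to all Markov equivalent DAGs with these parent sets, i.e. the WAN-PDAG of [1].

*Proof.* Lemmas 4.3 and 4.4 hold with the same proofs for the members of $\mathcal E_\Psi$ containing the enlarged $R$, since $M$ is one. These include all the stated DAGs. Conversely, directing the edges of such a member along a topological order keeps $R$ and adds no arrowhead, so it gives one of the stated DAGs. Every tail survives. An arrowhead at $u$ on its edge to $w$ survives if the order lists the ancestors of $w$ first. So both families have the same common marks. ∎

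The exponential dependence on the degree cannot be avoided.

**Theorem 4.2.** Let $d+1$ divide $n$. Suppose a deterministic algorithm uses only conditional independence tests and residual tests on $V$, and returns the WAN-PAG of every regular model whose MAG has degree at most $d$. Then it makes at least $n(2^d-1)$ residual tests on some such model.

*Proof.* Take a regular model on disjoint complete DAGs of size $d+1$, with no latent variables and no additive groups. Every $\mathcal A_v$ equals $\{\emptyset\}$, and the WAN-PAG has only circles.

Suppose the algorithm makes fewer than $n(2^d-1)$ residual tests on it. Then there are $v$ and $\emptyset\ne Q\subseteq\mathrm{Adj}(v)$ such that no tested pair $\langle v,S\rangle$ has $S\cap\mathrm{Adj}(v)=Q$.

Reorder the component of $v$ so that $\mathrm{Pa}(v)=Q$, make $Q$ an additive group, and take a regular density. The conditional independences are unchanged. The only family that changes is $\mathcal A_v=\{\emptyset,Q\}$. By (3) the algorithm receives the same answers, but the WAN-PAG now directs the edges from $Q$ to $v$. ∎

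## 5 Related research

The closest work is [1], to which we owe the idea of refining an equivalence class with noninvertible local additive noise models. RESIT [13] and the sequential method of Huang and Zhou [14] recover a DAG when all mechanisms follow an identifiable additive noise model. Rothenhäusler, Ernest and Bühlmann [15] characterize equivalence for partially linear Gaussian models. These results assume causal sufficiency.

With latent variables, FRITL [16] refines the output of FCI by residual tests in linear non-Gaussian models. Maeda and Shimizu [17] and Pham, Maeda and Shimizu [18] treat causal additive models, and Montagna et al. [19] orient unconfounded edges by score matching. Their guarantees beyond FCI assume a linear or additive form across the model. Here any mechanism may be nonadditive, so a failed residual test is not evidence of confounding.

Complete orientation of a PAG is known for certain tiered knowledge [20], for knowledge of all marks at given vertices [21], for knowledge of tails only [5], and in further special cases [22]. The general problem is NP-hard [5]. Our constraints prescribe both tails and arrowheads at the far ends of edges, around any number of vertices. Lemma 4.1 is what makes them tractable.

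The elimination in line 4 adapts an idea of Dor and Tarsi [12] for DAGs. Venkateswaran and Perković [22] also use minimal collider paths to control equivalence and maximality. The argument of lemma 4.2, which walks back along a collider path, is in the style of [23].

Boeken, Forré and Mooij [11] showed that faithful distributions are open and dense among those Markov to a DAG, using interpolation and Lauritzen's closure theorem [10]. Theorem 3.1 follows that plan. It treats residual independence as well, and it must interpolate within the additive model, which is not closed under mixing of mechanisms.

## 6 Examples

We report no simulations. The first two examples assume regular densities.

*A detected confounder.* Let $X_b=f(X_a)+g(X_\ell,U_b)$ and $X_c=f'(X_a)+g'(X_\ell,U_c)$, where $a$ and $\ell$ are independent roots and $\ell$ is latent. FCI returns a triangle of circles. kPC accepts $\langle b,\{a\}\rangle$ or $\langle c,\{a\}\rangle$ and then directs the edge between $b$ and $c$, which is wrong either way. For wFCI, the sets $F_\psi$ are $\{c\}$ and $\{b\}$. It returns the true MAG, with $a\to b$, $a\to c$ and $b\leftrightarrow c$.

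*Orientation away from the additive mechanism.* Take the DAG with edges $s\to v$, $s\to w$, $s\to y$, $v\to w$ and $w\to y$, in which only $v$ has additive noise. FCI again returns only circles. Now $\Psi=\{\langle v,\{s\}\rangle\}$ and $F_\psi=\{w,y\}$. The triple $(v,w,y)$ is a guard, and the path $v,w,s,y$ makes $(w,s,y)$ another. So $A(y)=\{s,w,y\}$. The output has $s\to v$, $s\to y$ and $w\to y$. The edges from $s$ and $v$ to $w$ get arrowheads at $w$ and keep their other circles.

*An exceptional model.* Weak additivity is generic but not universal. Take a linear model $s\to w\to v$ with uniform noise and a latent confounder of $w$ and $v$. Then $\langle v,\{s\}\rangle\in\Psi$, although the parent $w$ depends on $s$. This model is not regular, and theorem 4.1 does not cover it.

## 7 Conclusion

We extended the correctness theorem for kPC to acyclic models with latent variables and no selection bias. Faithfulness and weak additivity hold on an open dense set of models with densities. On that set, and given perfect tests, wFCI finds every edge mark that conditional independence tests and residual tests on the observed variables can determine. Finite sample guarantees, and the use of other constraints on the observed distribution, remain open.
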